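\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\crit}{\overline{\rm Crt}{}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dt}{\operatorname{det}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{A sharp volume bound for the mean number of local minima of isotropic Gaussian fields, boundary included}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the mean number of local minima, boundary included, of a smooth isotropic centered Gaussian field restricted to a compact subset of $\R^d$. The covariance is assumed to be valid in all dimensions. The bound is explicit, holds for every $d$ and depends on the set only through its volume. As $d\to\infty$, the ball attains it at the exponential scale. Among convex sets, the ball is also asymptotically extremal for the critical points of each fixed index. This determines the volume above which every compact set carries, on average, exponentially many local minima. The corresponding radius is $e$ times smaller than the critical radius found by Aza\"\i s and Delmas for interior points. We also obtain the sharp bound for the minima below a level in two cases: when the level is low enough, and when the volume is large enough and the field is not the Bargmann-Fock field. For convex polytopes, such as the cube, there is no critical volume.
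\end{abstract}

\noindent\textbf{Keywords:} Complexity, Critical points, Gaussian fields, High dimension, Isoperimetric inequality.

\section{Introduction}

Let $X$ be a smooth isotropic centered Gaussian field with spectral moments $\lambda_2$ and $\lambda_4$, whose covariance is valid in all dimensions. Let $T_d\subset\R^d$ be compact sets such that
\begin{equation}\label{vol}
\frac1d\log\frac{|T_d|}{\kappa_d}\to V\in\R\quad\mbox{as }d\to\infty,
\end{equation}
where $\kappa_d$ is the volume of the unit ball. Put
$$
V_c^0:=\frac12\log\frac{3\lambda_2}{\lambda_4},\qquad w:=V-V_c^0 .
$$
Aza\"\i s and Delmas \cite{AD} proved that the mean number of zeros of $X'$ in $T_d$ with a fixed index $k$ has exponential rate $\Theta^\star(V)=w-1$, whatever the shape of $T_d$. Thus it is exponentially small in their first regime $V<V_c^1:=V_c^0+1$.

The restriction of $X$ to $T_d$ also has local minima and saddles on the boundary. Their number depends on the shape. We ask how far a description of the landscape by the volume alone can be pushed when these points are counted, and we give the optimal lower bound. For every $d$ and every compact set of volume $\kappa_de^{dV}$ with $w\ge0$, the mean number of local minima is at least
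\begin{equation}\label{headline}
\frac1{3\sqrt d}\,\exp\big(d\,(w-\tanh w)\big).
\end{equation}
No regularity of the set is required, and the rate $w-\tanh w$ is attained by the ball. Among convex sets, the same rate is the sharp asymptotic lower bound for each fixed index $k$. For $w\le0$ the mean number of local minima on the ball is subexponential.

Since $w-\tanh w>w-1$, the boundary minima dominate in mean for every shape. Moreover, a family of sets with a subexponential mean number of minima exists if and only if $V\le V_c^0$. So on the part $V_c^0<V<V_c^1$ of the first regime, every shape has positive complexity. Below $V_c^0$ the volume does not decide: convex polytopes, in particular the cube $[0,L/\sqrt d]^d$, have positive complexity for every $V$.

We also treat the minima below a level $u=v\sqrt d$. The ball is again asymptotically extremal among compact sets when $v\le E_\star$, which is the range of levels where \cite{AD} finds a layered structure. It is so at all levels when $\lambda_4>3\lambda_2^2$ and $V$ exceeds an explicit constant.

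The value for the ball is not new in substance. It comes from the boundary sphere, where the complexity was computed in \cite{ABAC} and \cite{ABA}; see \cite{F15} for the transition to a trivial landscape. What is new is that no other shape does better. Earlier works on $\R^d$ treat a given confinement, radial in \cite{F04} and \cite{FW}, quadratic and anisotropic in \cite{BBM}. The last paper is the closest to ours. It finds the exponential rate of the quantity $N_0(R)$ below when the spectrum of $R$ converges and stays away from $0$ and $\infty$. The curvatures of a compact set obey no such condition, so we prove an inequality valid for all matrices (Lemma \ref{mono}). It is suggested by \v Sver\'ak's result \cite{Sv} that the absolute determinant, restricted to symmetric matrices of a given index, is quasiconvex. Boundary critical points are counted on stratified sets in \cite{AT} and \cite{AW}. To dispense with stratifications we write them as zeros of the normal map of Robinson \cite{Rob}. The integral which then appears is the Wills functional, whose relation to Gaussian processes is due to Vitale \cite{Vit}.

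The bounds are collected in Theorem \ref{main}, and polytopes are treated in Section \ref{s:ex}. As in \cite{AD}, all statements concern mean numbers.

\section{Assumptions, notations and background}\label{s:ass}

We keep the assumptions of \cite{AD}. The field $X$ is centered Gaussian with $C^2$ paths and covariance $\mathbf r(\|s-t\|^2)$, where the same function $\mathbf r$ serves in every dimension. We have $\mathbf r(0)=1$, $\lambda_2=-2\mathbf r'(0)>0$ and $\lambda_4=12\mathbf r''(0)$. Set
$$
\gamma:=\sqrt{3\lambda_2^2/\lambda_4},\qquad E_\star:=-(\gamma+1/\gamma),\qquad \rho:=e^w .
$$
Then $\gamma\le1$, with equality only for the Bargmann-Fock field \cite{AD}.

Scalars are identified with multiples of the identity matrix, and $\tr:=\frac1d\Tr$. For a symmetric matrix $M$, we write $\ell_1\le\ell_2\le\dots$ for the eigenvalues and $i(M)$ for the number of negative ones. We put
$$
\dt_kM:=|\det M|\,\one_{i(M)=k}.
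$$
This function of $M$ is locally Lipschitz. Finally, $T^\tau:=\{y:\dist(y,T)\le\tau\}$.

Let $T$ be compact and let $P(y)$ be a point of $T$ nearest to $y$. It is a subgradient of the convex function
$$
\Phi(y):=\max_{t\in T}\big(\langle y,t\rangle-\|t\|^2/2\big).
$$
By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, for $y$ in a Borel set $\mathcal D$ of full measure, $P(y)$ is unique and there is a symmetric matrix $A=A(y)\succeq0$ such that
\begin{equation}\label{alex}
P(y+x)=P(y)+Ax+o(\|x\|),\qquad
\Phi(y+x)=\Phi(y)+\langle P(y),x\rangle+\tfrac12\langle x,Ax\rangle+o(\|x\|^2).
\end{equation}
If $T$ is convex, $P$ is $1$-Lipschitz, $A\preceq1$, and we take for $\mathcal D$ the set where $P$ is differentiable. For $\beta>0$ we set
$$
M_\beta(A,H):=\beta(1-A)+A^{1/2}HA^{1/2}.
$$

We denote by $\mathcal C_0(T)$ the set of strict local minima of the restriction of $X$ to $T$. For $T$ convex and $k\ge1$, $\mathcal C_k(T)$ is the set of $t\in T$ such that $y=t-X'(t)/\beta$ belongs to $\mathcal D$, $P(y)=t$, and $M_\beta(A(y),X''(t))$ is nonsingular with index $k$.

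This set does not depend on $\beta$. Indeed, for $\theta>0$ the bi-Lipschitz map $y\mapsto P(y)+\theta(y-P(y))$ preserves $P$ and has derivative $C=A+\theta(1-A)$. Changing $\beta$ into $\beta/\theta$ therefore changes $A$ into $AC^{-1}$ and $M_\beta$ into $C^{-1/2}M_\beta C^{-1/2}$. For a smooth body or a polytope we recover the usual notion: $-X'(t)$ lies in the outer normal cone, and the index is that of the restriction of $X$ to the stratum containing $t$. We define
$$
\crit^k(T):=\#\mathcal C_k(T),\qquad \crit^k_{u\downarrow}(T):=\#\{t\in\mathcal C_k(T):X(t)<u\}.
$$

A dilation of $\R^d$ changes neither $\gamma$ nor $w$. \emph{In Proposition \ref{KR} and in all proofs we therefore assume $\lambda_4=3\lambda_2$}, so that $V=w$. Put $Y:=X/(\gamma\sqrt d)$. Then $Y'(t)$ has independent $\mathcal N(0,1/d)$ coordinates and is independent of $(X(t),Y''(t))$. This pair has the law of
\begin{equation}\label{law}
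(\mathsf X,H):=\big(-\gamma\sqrt d\,\xi+\sqrt{1-\gamma^2}\,\zeta,\ W+\xi\big).
\end{equation}
Here $W$ is a GOE matrix with density proportional to $e^{-d\Tr W^2/4}$, $\xi\sim\mathcal N(0,1/d)$, $\zeta\sim\mathcal N(0,1)$, and the three are independent.

\begin{proposition}\label{KR}
Let $T$ be compact, $\beta>0$, and let $\varphi\ge0$ be a Borel function. For $k=0$,
\begin{equation}\label{e:KR}
\E\sum_{t\in\mathcal C_k(T)}\varphi(X(t))\ \ge\ \Big(\frac d{2\pi}\Big)^{d/2}\int_{\R^d}e^{-d\beta^2\dist(y,T)^2/2}\ \E\big[\varphi(\mathsf X)\dt_kM_\beta(A(y),H)\big]\,{\rm d}y .
\end{equation}
If $T$ is convex, \eqref{e:KR} holds with equality for every $k$.
\end{proposition}

\begin{proof}
Let $\Psi(y):=Y'(P(y))+\beta(y-P(y))$. Distinct zeros of $\Psi$ have distinct images $t=P(y)$. On $\mathcal D$ we have $\Psi'=\beta+(Y''(t)-\beta)A$, which has the same determinant as $M:=M_\beta(A,Y''(t))$.

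a) Let $y\in\mathcal D$ be a zero, $t+\eta\in T$, and $\Delta:=\frac12\|t+\eta-y\|^2-\frac12\|t-y\|^2$. Since $Y'(t)=\beta(t-y)$,
$$
Y(t+\eta)-Y(t)=\beta\Delta+\tfrac12\langle\eta,(Y''(t)-\beta)\eta\rangle+o(\|\eta\|^2).
$$
By the definition of $\Phi$ and \eqref{alex},
$$
\Delta\ge\Phi(y)-\Phi(y+x)+\langle x,t+\eta\rangle=\langle x,\eta\rangle-\tfrac12\langle x,Ax\rangle+o(\|x\|^2),
$$
with equality if $t+\eta=P(y+x)$. If $M\succ0$, then $\beta(A+\varepsilon)^{-1}+Y''(t)-\beta\succ0$ for some $\varepsilon>0$. The choice $x=(A+\varepsilon)^{-1}\eta$ then shows that $t\in\mathcal C_0(T)$. Conversely, the equality case gives
$$
Y(P(y+x))-Y(t)=\tfrac12\langle A^{1/2}x,MA^{1/2}x\rangle+o(\|x\|^2).
$$
As $M=\beta$ on $\ker A$, a local minimum satisfies $M\succeq0$.

b) Split $\mathcal D$ into countably many bounded Borel sets $S$ on which $P$ is Lipschitz \cite[3.1.8]{Fed}. Given $t_0$, regression on $\sigma:=Y'(t_0)$ gives $Y'(t)=Y_0'(t)+J(t)\sigma$. Here $Y_0$ is independent of $\sigma$, $J$ is deterministic and $C^1$, and $J(t_0)=1$. After refining the partition, each $P(S)$ lies in a closed ball around some $t_0$ on which $J$ is invertible. On $S$ we then have
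$$
\Psi(y)=J(P(y))\big(\sigma-\Xi(y)\big),
$$
where $\Xi$ is Lipschitz and depends on $Y_0$ only. At a zero, $\Psi'=-J\Xi'$. Condition on $Y_0$, apply the area formula \cite[3.2.5]{Fed} to $\Xi$, and integrate against the density of $\sigma$. This gives
$$
\E\sum_{y\in S,\ \Psi(y)=0}\varphi(X(t))\one_{\dt_kM>0}=\int_Sp_{\Psi(y)}(0)\,\E\big[\varphi(X(t))\dt_kM\,\big|\,\Psi(y)=0\big]{\rm d}y,
$$
where $p_{\Psi(y)}$ is the density of $\Psi(y)$. We sum over $S$ and use a) and \eqref{law} to obtain \eqref{e:KR}.

If $T$ is convex, every local minimum comes from a zero of $\Psi$, and the sets $S$ can be chosen to cover $\R^d$. The points which lie outside $\mathcal D$ or have $\det\Xi'=0$ are sent by $\Xi$ to a null set, which $\sigma$ avoids almost surely. Equality follows.
\end{proof}

\section{Logarithmic asymptotics}

For $\mu\ge2$ let $\mathcal I(\mu):=\frac12\int_2^\mu\sqrt{x^2-4}\,{\rm d}x$, and let $\mathcal I(\mu):=+\infty$ for $\mu<2$. By \cite[Theorem A.9]{ABAC}, $-\ell_{k+1}(W)$ satisfies the Large Deviations Principle (LDP) with speed $d$ and good rate function $(k+1)\mathcal I$. If $\mu=g+1/g$ with $0<g\le1$, the logarithmic potential of the semicircle law is
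\begin{equation}\label{pot}
\int_{-2}^2\log(\mu+x)\frac{\sqrt{4-x^2}}{2\pi}\,{\rm d}x=\frac{\mu^2}4-\frac12-\mathcal I(\mu)=\frac{g^2}2-\log g .
\end{equation}
We define the continuous functions
$$
f_k(\delta):=\max_{\mu\ge2}\Big\{\frac{\mu^2}4-\frac12-(k+1)\mathcal I(\mu)-\frac{(\mu-\delta)^2}2\Big\}.
$$
They satisfy $f_k\le f_0$, and
$$
f_k(\delta)=\frac{1-(2-\delta)^2}2\quad\mbox{if }\delta\le1,\qquad f_0(\delta)=\log\delta\quad\mbox{if }\delta\ge1 .
$$
In particular, $f_0$ is concave, increasing and $C^1$. For $z\ge0$ put
$$
b(z):=\frac{z^2}{1+z},\qquad c(z):=(1+z)e^{-z-z^2/2}.
$$
The derivative of $c(z)(\delta+b(z))$ in $z$ is $z(2+z)(1-\delta-z)e^{-z-z^2/2}$. Hence, for all real $\delta$,
\begin{equation}\label{var}
e^{f_0(\delta)}=\max_{z\ge0}\,c(z)\big(\delta+b(z)\big),\quad\mbox{with maximum at }z=(1-\delta)_+ .
\end{equation}

For $D$ symmetric and $R\succeq0$ we set
$$
F_k(D):=\E\dt_k(H+D),\qquad N_k(R):=\E\dt_k\big(1+R^{1/2}HR^{1/2}\big).
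$$
Both are continuous and depend only on the eigenvalues. If $D\succ0$, then $F_k(D)=\det D\ N_k(D^{-1})$. The next lemma holds in every dimension, and all our lower bounds on general sets rest on it.

\begin{lemma}\label{mono}
Let $0\le k\le d$.
\begin{itemize}
\item[a.] $N_k(R)$ is nondecreasing in each eigenvalue of $R$. In particular, $N_0(R)\ge N_0(0)=1$.
\item[b.] If $z\ge0$, $D+z\succ0$ and $R=(D+z)^{-1}$, then
$$
F_k(D)\ge N_k(R)\,\det(D+z)\,\exp\big(-z\Tr R-dz^2/2\big).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $D={\rm diag}(D_1,\dots,D_d)$ and $M=H+D$. We have $\partial_iF_k=\E[(\dt_kM)(M^{-1})_{ii}]$, where $\partial_i=\partial/\partial D_i$. Thus $F_k-D_i\partial_iF_k$ is the $i$th diagonal entry of
$$
K:=\E\big[(\dt_kM)\,HM^{-1}\big].
$$
We show that $K\succeq0$. This gives $\partial_i\log F_k\le1/D_i$ when $D\succ0$, which is item a.

Let $\chi(x):=\min(1,x_+)$ and $\chi_\eta(M):=\chi(-\ell_k/\eta)\,\chi(\ell_{k+1}/\eta)$. The first factor is omitted if $k=0$, and the second if $k=d$. Put $\Gamma_\eta:=(-1)^k\chi_\eta(M)\,{\rm adj}\,M$, so that $\E[H\Gamma_\eta]\to K$ as $\eta\to0$.

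Let $\omega$ be an independent standard Gaussian vector in $\R^d$. By \eqref{law},
$$
\E H_{ij}H_{pq}=\tfrac1d(\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp})=\tfrac1d\,\E\,\omega_i\omega_j\omega_p\omega_q .
$$
Gaussian integration by parts therefore gives $\E[H\Gamma_\eta]=\frac1d\E[\omega\omega^\top\partial_\omega\Gamma_\eta]$, where $\partial_\omega$ is the derivative in the direction $\omega\omega^\top$.

The row vector $\omega^\top{\rm adj}(M+x\omega\omega^\top)$ does not depend on $x$, as one sees by taking $\omega$ along the first basis vector. So only $\chi_\eta$ is differentiated. If $e_j$ are the unit eigenvectors of $M$, then almost surely
$$
\partial_\omega\chi_\eta=\sum_{j\in\{k,k+1\}}\alpha_j\langle\omega,e_j\rangle^2,\qquad \alpha_j\ell_j\ge0,\qquad|\alpha_j|\le\eta^{-1}\one_{|\ell_j|\le\eta},
$$
and $\alpha_j=0$ unless $i(M)=k$. Since $\E\langle\omega,e\rangle^2\omega\omega^\top=1+2ee^\top$ for a unit vector $e$, we get
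$$
\E[H\Gamma_\eta]=\frac1d\sum_{j\in\{k,k+1\}}\E\Big[\alpha_j|\det M|\Big(\frac{3e_je_j^\top}{\ell_j}+\sum_{l\ne j}\frac{e_le_l^\top}{\ell_l}\Big)\Big].
$$
The terms in $e_je_j^\top$ are positive semidefinite. Each of the others has norm at most $\|M\|^{d-2}\one_{|\ell_j|\le\eta}$, whose mean tends to $0$. Hence $K\succeq0$.

For item b, a translation of $\xi$ gives $F_k(D+x)\,e^{dx^2/2}=\E[e^{dx\xi}\dt_k(H+D)]$, which is log-convex in $x$. By the above, its logarithmic derivative at $x=z$ is at most $\Tr R+dz$. We conclude by evaluating the tangent line at $x=0$.
\end{proof}

For $k\ge1$ we need a substitute for the inequality $N_0\ge1$.

\begin{lemma}\label{index}
Fix $k\ge1$, $0<r\le1$ and $C>0$. If $0\preceq R_d\preceq C$ and $\liminf\tr R_d\ge r$, then
$$
\liminf_{d\to\infty}\frac1d\log N_k(R_d)\ge\log r+f_k(1/r).
$$
\end{lemma}

\begin{proof}
Call $\mathcal L$ the left-hand side, and pass to a subsequence along which it is a limit. By Lemma \ref{mono} we may decrease the eigenvalues of $R_d$. We round them down to a fine grid and extract again so that their frequencies converge. We then replace by $0$ the values whose frequency tends to $0$, and multiply by a constant at most $1$. At the price of an arbitrarily small decrease of $r$, we may thus assume that the positive eigenvalues take finitely many fixed values $r_i$, with multiplicities $\theta_id+o(d)$, where $\theta_i>0$ and $\sum\theta_ir_i=r$.

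A subscript $E$ denotes compression to the range $E$ of $R=R_d$. Thus
$$
N_k(R)=\det R_E\ \E\dt_k(W_E+R_E^{-1}+\xi).
$$
For $z>-1/\max r_i$ let
$$
g(z):=\sum_i\frac{\theta_ir_i}{1+zr_i},\qquad x(z):=z+g(z),\qquad\psi(z):=\sum_i\theta_i\log(1+zr_i)-zg(z)-\frac{z^2}2,
$$
and let $z_*$ be the solution of $g'(z_*)=-1$. We have $g^2\le|g'|$, $\psi(0)=0$ and $\psi'(z)=z(|g'(z)|-1)$.

By \cite{Pas} and \cite{Bia}, the counting measure of the eigenvalues of $W_E+R_E^{-1}$, divided by $d$, converges in probability to a measure $\nu$. Its support has left endpoint $-x(z_*)$, and $\int(\ell+x(z))^{-1}\nu({\rm d}\ell)=g(z)$ for $z>z_*$. With $B=R_E^{-1}+z_*$, the Sudakov-Fernique inequality on the unit sphere of $E$ gives
$$
\E\max_e\big(-\langle e,(W+B)e\rangle\big)\le\E\max_e\big(2\langle\omega,e\rangle/\sqrt d-\langle e,Be\rangle\big)\le\tfrac1d\Tr B^{-1}\to g(z_*).
$$
By Gaussian concentration, there is therefore no outlier to the left of the support.

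Fix $z>z_*$ and let $M:=W_E+R_E^{-1}+\xi$, with $\xi$ frozen in $[x(z),x(z)+1/d]$. This interval has probability $e^{-dx(z)^2/2+o(d)}$. In probability and uniformly in $\xi$, $\ell_j(M)\to x(z)-x(z_*)>0$ for each fixed $j$, and
\begin{equation}\label{typ}
\tfrac1d\Tr M^{-1}\to g(z),\qquad\tfrac1d\log\det(R_EM)\to\psi(z)+x(z)^2/2 .
\end{equation}
To check the second limit, note that $\sum\theta_i\log r_i+\int\log(\ell+x(z))\nu({\rm d}\ell)$ and $\psi+x^2/2$ both have derivative $g(1+g')$, and that their difference vanishes at $+\infty$.

To create $k$ negative eigenvalues we use the map $\mathcal S_\Delta$ which lowers the $k$ smallest eigenvalues of a symmetric matrix by $\Delta>0$ and keeps the eigenvectors. On matrices with simple spectrum it is injective, with Jacobian
\begin{equation}\label{jac}
\prod_{i\le k<j}\frac{\ell_j-\ell_i+\Delta}{\ell_j-\ell_i}\ge1 .
\end{equation}

a) Apply $\mathcal S_\Delta$ to $M$, with $\Delta=2(x(z)-x(z_*))$. On an event of probability tending to $1$, we have $\|W\|\le3$, the index becomes $k$, and $|\det M|$ is multiplied by $1+o(1)$. On this event the density of $W_E$ is multiplied by at least $e^{-dk(\Delta^2+6\Delta)/4}$. We change variables, use \eqref{typ} and \eqref{jac}, and let $z\downarrow z_*$. This gives
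\begin{equation}\label{edge}
\mathcal L\ge\psi(z_*).
\end{equation}

b) Keep $z>z_*$, so that $g(z)<1$. Let $\vartheta>1/g(z)$ and $\mu:=\vartheta+1/\vartheta$. Put $\widehat W:=W-\vartheta QQ^\top$, where $Q$ is an independent uniform $d\times k$ matrix with orthonormal columns. Let $\widehat M$ be the matrix $M$ built from $\widehat W$.

For small $\eta>0$, the matrix $\vartheta Q^\top\big((M+\eta)^{-1}\oplus0\big)Q$ tends to a scalar larger than $1$. Hence $\ell_k(\widehat M)<-\eta$ with probability tending to $1$, while $\ell_{k+1}(\widehat M)\ge\ell_1(M)>\eta$. By interlacing,
\begin{equation}\label{spike}
\tfrac1d\log\big(\det R_E\,\dt_k\widehat M\big)\to\psi(z)+x(z)^2/2,
\end{equation}
and this persists if $\widehat W$ is perturbed by $o(1)$ in operator norm.

The $k$ smallest eigenvalues of $\widehat W$ tend to $-\mu$ \cite[Theorem 2.1]{BGN}, and the others interlace with those of $W$. So the ordered eigenvalues of $\widehat W$ and of $\mathcal S_{\mu-2}(W)$ differ uniformly by $o(1)$. Both matrices are orthogonally invariant in law, so they can be coupled to differ by $o(1)$ in norm. Therefore \eqref{spike} holds for $\mathcal S_{\mu-2}(W)$ in place of $\widehat W$.

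With probability tending to $1$, the map $\mathcal S_{\mu-2}$ multiplies the density of $W$ by $e^{-dk(\mu^2-4)/4+o(d)}$. By \eqref{pot}, its Jacobian \eqref{jac} is at least $e^{dk[(\mu^2-4)/4-\mathcal I(\mu)]-o(d)}$; for the denominator only an upper bound is needed, and weak convergence provides it. We change variables and let $\vartheta\downarrow1/g(z)$ to obtain
\begin{equation}\label{out}
\mathcal L\ge\psi(z)-k\,\mathcal I\big(g(z)+1/g(z)\big),\qquad z>z_* .
\end{equation}

c) Let $g_0(z)=r/(1+zr)$ and $\psi_0$ be the functions attached to the scalar matrix $r$. By \eqref{pot},
$$
\log r+f_k(1/r)=\max_{z\ge1-1/r}\big\{\psi_0(z)-k\,\mathcal I(g_0(z)+1/g_0(z))\big\}.
$$
Both terms decrease for $z\ge0$, so the maximum is reached at some $z_0\le0$. Moreover $\psi_0$ increases on $[z_0,0]$. If $z_*\le0$, Jensen's inequality gives $g\ge g_0$ on $[z_*,0]$. It follows that $|g'|\ge g_0^2=|g_0'|$, and hence $\psi\ge\psi_0$, on this interval.

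If $z_*<z_0$, we conclude by \eqref{out} at $z_0$. If $z_0\le z_*\le0$, we conclude by \eqref{edge}, since $\psi(z_*)\ge\psi_0(z_*)\ge\psi_0(z_0)$. If $z_*>0$, we use \eqref{edge} again, since $\psi(z_*)\ge0\ge\psi_0(z_0)$.
\end{proof}

\subsection{Main result}

To keep track of the critical values we introduce, for $m\ge0$,
$$
Z_k(T,m):=\E\sum_{t\in\mathcal C_k(T)}\exp\big(-m\sqrt d\,X(t)-dm^2/2\big),
$$
so that $Z_k(T,0)=\E\,\crit^k(T)$. We set
\begin{align}
\Lambda_k(V,m)&:=w+\max_{s\ge0}\Big\{\frac{1-s^2}2+f_k\Big(\gamma m+\frac s\rho\Big)\Big\},\label{Lam}\\
\overline\Theta(V,v)&:=\min_{m\ge0}\Big\{mv+\frac{m^2}2+\Lambda_0(V,m)\Big\}.\label{The}
\end{align}
For $m=0$ and $k=0$, the maximum in \eqref{Lam} is at $s=1$ if $w\le0$. If $w\ge0$ it is at $s=1/\cosh w$, where $s/\rho=1-\tanh w\le1$. Therefore
\begin{equation}\label{tanh}
\Lambda_0(V,0)=0\ \mbox{ if }w\le0,\qquad\Lambda_k(V,0)=w-\tanh w\ \mbox{ for all $k$ if }w\ge0 .
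\end{equation}

\begin{theorem}\label{main}
Let $X$ be as in Section \ref{s:ass}, and fix $V\in\R$, $m\ge0$ and $k\ge0$.
\begin{itemize}
\item[a.] For every $d\ge1$ and every compact set $T\subset\R^d$ of volume $\kappa_de^{dV}$,
$$
Z_0(T,m)\ge\frac1{3\sqrt d}\exp\big(d\,\Lambda_0(V,m)\big).
$$
\item[b.] For the balls $B_d$ of radius $e^V$, $\ \lim\frac1d\log Z_k(B_d,m)=\Lambda_k(V,m)$.
\item[c.] For compact convex sets satisfying \eqref{vol}, $\ \liminf\frac1d\log Z_k(T_d,m)\ge\Lambda_k(V,m)$.
\item[d.] Let $u=v\sqrt d$ and assume that
$$
{\rm(i)}\ \ v\le E_\star,\qquad\mbox{or}\qquad{\rm(ii)}\ \ w>0\ \mbox{ and }\ \gamma^2\Big(1+\frac{3e^{2w}}{\sinh^4w}\Big)\le1 .
$$
Then, for compact sets satisfying \eqref{vol},
$$
\liminf_{d\to\infty}\frac1d\log\E\,\crit^0_{u\downarrow}(T_d)\ge\overline\Theta(V,v)=\lim_{d\to\infty}\frac1d\log\E\,\crit^0_{u\downarrow}(B_d).
$$
\end{itemize}
\end{theorem}

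\begin{proof}[Proof of Theorem \ref{main}]
Put $h:=\gamma m$. By \eqref{law}, the weight $e^{-m\sqrt d\,\mathsf X-dm^2/2}$ translates $H$ by $h$. For this weight, the expectation on the right of \eqref{e:KR} is
$$
G_k(A):=\E\dt_kM_\beta(A,H+h).
$$
We always take $\beta=h+b(z)$, with $z\ge0$ such that $\beta>0$. If $A\succ0$, then
\begin{equation}\label{GF}
G_k(A)=\det A\ F_k(D),\qquad\mbox{where }D+b(z)=\beta A^{-1}.
\end{equation}
Since $G_k$ is continuous, it is enough to prove lower bounds for $A\succ0$. By Stirling's formula, $(d/2\pi)^{d/2}\kappa_d$ lies between $e^{d/2}/(3\sqrt d)$ and $e^{d/2}$.

\medskip\noindent\emph{Item a.}
The function $x\mapsto xe^{-z/x}$ is convex on $(0,\infty)$. Its tangent at $1$ gives
$$
xe^{-z/x}\ge(1+z)e^{-z}\Big(x-\frac z{1+z}\Big).
$$
We apply this to the eigenvalues of $D+z=\beta A^{-1}+z/(1+z)$. Lemma \ref{mono} and \eqref{GF} yield
\begin{equation}\label{key}
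G_0(A)\ge\big(\beta\,c(z)\big)^d\qquad\mbox{for every }A\succeq0 .
\end{equation}
This bound does not involve the curvatures of $T$. Now restrict the integral \eqref{e:KR} to $T^\tau$, with $\tau=s/\beta$. The Brunn-Minkowski inequality gives $|T^\tau|\ge\kappa_d(\rho+\tau)^d$. Hence
$$
Z_0(T,m)\ge\frac1{3\sqrt d}\Big[\rho\,e^{(1-s^2)/2}\,c(z)\Big(h+\frac s\rho+b(z)\Big)\Big]^d .
$$
We take the supremum over $z>0$, using \eqref{var}, and then over $s$.

\medskip\noindent\emph{Item b.}
Inside the ball, $A=1$. At distance $\tau>0$ from it, $A$ has one zero eigenvalue and $d-1$ eigenvalues $\rho/(\rho+\tau)$. Let $H_n$ and $W_n$ be $n\times n$ matrices with the same entry distributions as $H$ and $W$, and let $F_{k,n}(\delta):=\E\dt_k(H_n+\delta)$. Proposition \ref{KR} gives
\begin{equation}\label{ball}
Z_k(B_d,m)=\Big(\frac d{2\pi}\Big)^{d/2}\kappa_d\rho^d\Big[F_{k,d}(h)+\frac d\rho\int_0^\infty e^{-ds^2/2}F_{k,d-1}\Big(h+\frac s\rho\Big){\rm d}s\Big].
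\end{equation}
As in \cite{F04} and \cite{ABAC}, the joint density of the GOE eigenvalues shows that $\mu:=-\ell_{k+1}(W_{n+1})$ has density
$$
x\mapsto\frac{(d/2)^{(n+1)/2}}{\sqrt2\,\Gamma((n+1)/2)}\,e^{-dx^2/4}\,\E\dt_k(W_n+x).
$$
For $n\in\{d-1,d\}$ it follows that
$$
F_{k,n}(\delta)=e^{o(d)}\,\E\exp\Big(d\Big[\frac{\mu^2}4-\frac12-\frac{(\mu-\delta)^2}2\Big]\Big).
$$
The bracket is continuous and bounded above in $\mu$. So the LDP and Varadhan's lemma give $\frac1d\log F_{k,n}(\delta)\to f_k(\delta)$. The convergence is locally uniform, because $\frac1d\log F_{k,n}(\delta)+\delta^2/2$ is convex. For $\delta\ge1$, Lemma \ref{mono} gives $F_{k,n}(\delta)\le\delta^nF_{k,n}(1)$, so large values of $s$ are negligible in \eqref{ball}. Laplace's method ends the proof.

\medskip\noindent\emph{Item c.}
By item a we may assume $k\ge1$. Fix $s>0$ and $z>0$. Put $\delta:=h+s/\rho$, $b:=b(z)$ and $\tau:=s/\beta$.

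Let $q(x):=(|T_d^x|/\kappa_d)^{1/d}$ and $\rho_d:=q(0)$, so that $\rho_d\to\rho$. By the Brunn-Minkowski inequality, $q$ is concave and $q(x)\ge\rho_d+x$. Choose $x\in(0,\tau]$ with $q(x)=\rho_d+\tau$. The divergence theorem for the Lipschitz field $y-P(y)$ gives
$$
\frac1{|T_d^x|}\int_{T_d^x}(1-\tr A)\,{\rm d}y=\frac{xq'(x)}{q(x)}\le\frac{q(x)-q(0)}{q(x)}=\frac\tau{\rho_d+\tau}.
$$
Since $\tr A\le1$, a fraction at least $1/d$ of $T_d^x$ satisfies
\begin{equation}\label{trA}
\tr A\ge\frac{\rho_d}{\rho_d+\tau}-\frac1d=\frac\beta{\delta+b}-o(1).
\end{equation}
Let $\mathcal G$ be the lower limit, as $d\to\infty$, of the infimum of $\frac1d\log G_k(A)-\log\beta$ over the matrices $0\prec A\preceq1$ satisfying \eqref{trA}. Proposition \ref{KR} gives
\begin{equation}\label{red}
\liminf\frac1d\log Z_k(T_d,m)\ge w+\frac{1-s^2}2+\log(\delta+b)+\mathcal G .
\end{equation}

Suppose first that $\tr A\ge\beta$. With $D$ as in \eqref{GF}, choose $z'\ge b$ such that $R:=(D+z')^{-1}$ has $\tr R=1$. We have $R\preceq1/\beta$ and $f_k(1)=0$, so Lemma \ref{index} gives $N_k(R)\ge e^{-o(d)}$, uniformly in $A$. By the arithmetic-geometric mean inequality,
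$$
\frac{\det(D+b)}{\det(D+z')}=\det\big(1-(z'-b)R\big)\le(1-z'+b)^d .
$$
Since $-z'-z'^2/2=f_0(1-z')$, Lemma \ref{mono} and \eqref{var} give
\begin{equation}\label{big}
G_k(A)\ge e^{-o(d)}\beta^d\Big(\frac{e^{f_0(1-z')}}{1-z'+b}\Big)^d\ge e^{-o(d)}\big(\beta\,c(z)\big)^d .
\end{equation}
If instead $\tr A\le\beta$, Lemma \ref{mono} with $b$ in place of $z$ gives
\begin{equation}\label{small}
G_k(A)\ge\beta^dN_k(A/\beta)\,e^{-d(b+b^2/2)} .
\end{equation}

First case: $\delta<1$. Take $z=1-\delta$. Then $\delta+b=1/(1+z)<1$, so \eqref{trA} forces $\tr A\ge\beta$ for large $d$. By \eqref{big} and \eqref{var}, $\log(\delta+b)+\mathcal G\ge f_0(\delta)=f_k(\delta)$.

Second case: $\delta\ge1$. By \eqref{big}, \eqref{small} and Lemma \ref{index} with $r=1/(\delta+b)$,
$$
\log(\delta+b)+\mathcal G\ge\min\big\{\log(\delta+b)+\log c(z),\ f_k(\delta+b)-b-b^2/2\big\}.
$$
As $z\to0$, the right-hand side tends to $f_k(\delta)$.

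In both cases we insert the result in \eqref{red} and take the supremum over $s$.

\medskip\noindent\emph{Item d.}
We have $\E\,\crit^0_{u\downarrow}(B_d)\le e^{d(mv+m^2/2)}Z_0(B_d,m)$ for all $m\ge0$. So item b gives the upper bound for the balls. The function $\overline\Theta$ is concave in $v$, hence continuous. It therefore suffices to prove the lower bound $\overline\Theta(V,v')$ for a fixed $v'<v$.

\emph{Step 1: choice of a parallel set.} Let $m_0$ be optimal in \eqref{The} for $v'$, and let $s_0$ be optimal in \eqref{Lam} for $m_0$ and $k=0$. Put
$$
\delta_0:=\gamma m_0+s_0/\rho,\qquad p_0:=f_0'(\delta_0),\qquad z_0:=(1-\delta_0)_+=(p_0-1)_+,\qquad\beta_0:=\gamma m_0+b(z_0).
$$
Optimality gives $s_0=p_0/\rho$, hence $0<p_0<2$. It also gives
\begin{equation}\label{opt}
v'+m_0+\gamma p_0\ge0,\quad\mbox{with equality if }m_0>0 .
\end{equation}
Under (i), $v'<-2\gamma$, so $m_0>0$. Under (ii), $m_0=0$ implies $z_0=\tanh w>0$. Thus $\beta_0>0$ in both cases. From $\delta_0+b(z_0)=1/p_0$ we get $\beta_0p_0=1-s_0^2$. In particular $s_0<1$, and we set
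$$
\tau:=\frac{s_0}{\beta_0}=\frac{\rho s_0^2}{1-s_0^2}.
$$
For $p\in\R$ define $\beta>0$, $z$ and $m$ by
$$
1/\beta-\beta\tau^2=p,\qquad z=(p-1)_+,\qquad\gamma m=\beta-b(z).
$$
The map $p\mapsto m$ is a decreasing homeomorphism of $\R$. We may therefore regard $p$, $\beta$ and $z$ as functions of $m\ge0$. At $m_0$ they equal $p_0$, $\beta_0$ and $z_0$. Let
$$
U(m):=mv'+\frac{m^2}2+\frac{1-\beta^2\tau^2}2+\log\big(\beta\,c(z)(\rho+\tau)\big).
$$
By \eqref{var}, $U(m_0)=\overline\Theta(V,v')$. Since $(\log c)'=-(1+z)b'$, we have $U'(m)=v'+m+\gamma p$.

\emph{Step 2: $U$ is minimal at $m_0$.} Assume (i). If $p\ge1$, then
$$
\gamma m\le\frac1p-\frac{(p-1)^2}p=2-p .
$$
So on $[0,1/\gamma]$ we have $p\le2-\gamma m$, and $U'\le v'-E_\star<0$. By \eqref{opt}, it follows that $m_0>1/\gamma$. On $[1/\gamma,\infty)$ we have $z=0$, $\beta=\gamma m$ and
$$
mU'(m)=(1-\gamma^2\tau^2)m^2+v'm+1 .
$$
This quadratic is convex, because $\gamma\tau=s_0/m_0<1$. It is negative at $1/\gamma$ and vanishes at $m_0$. The claim follows.

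Assume (ii). The solution $s_0$ of $\rho s=f_0'(\gamma m_0+s/\rho)$ decreases with $m_0$. So $s_0\le1/\cosh w$ and $\tau\le e^w/\sinh^2w$. Let $\bar p:=\max(p,1)$. From $p^2\ge\beta^{-2}-2\tau^2$ and the monotonicity of $\beta$ in $p$, we get $\beta^{-2}\le\bar p^2+2\tau^2$. Therefore
$$
-\gamma\frac{{\rm d}m}{{\rm d}p}=\frac1{\beta^{-2}+\tau^2}+1-\frac1{\bar p^2}\ge\frac1{\bar p^2+3\tau^2}+1-\frac1{\bar p^2}\ge\frac1{1+3\tau^2}\ge\gamma^2 .
$$
Thus $U$ is convex, and the claim follows from \eqref{opt}.

\emph{Step 3: removal of the weight.} Fix $A\succeq0$. Let $\mathbb Q_m$ be the law of $(W,\xi,\zeta)$ reweighted by $e^{-m\sqrt d\,\mathsf X}\dt_0M_\beta(A,H)$, where $\beta=\beta(m)$. By \eqref{key}, the normalizing constant is at least $e^{dm^2/2}(\beta c(z))^d$.

The weight is log-concave, so the Brascamp-Lieb inequality \cite{BL} shows that $\mathsf X$ has variance at most $1$ under $\mathbb Q_m$. Its mean is continuous in $m$. It is at most $-m\sqrt d$, because $\dt_0M_\beta(A,H)$ is nondecreasing in $\xi$. Hence there is $m\in[0,|v'|]$, depending on $A$, for which this mean is at most $v'\sqrt d$, with equality if $m>0$. For this $m$, Chebyshev's inequality gives
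\begin{equation}\label{cheb}
\E\big[\one_{\mathsf X\le v'\sqrt d+2}\,\dt_0M_\beta(A,H)\big]\ge\tfrac34\,e^{d(mv'+m^2/2)-2m\sqrt d}\big(\beta\,c(z)\big)^d .
\end{equation}

The number $\beta$ depends on $A$, but it stays in a fixed compact subset of $(0,\infty)$. So there is a grid of $O(d^2)$ numbers, independent of $A$, which contains $\theta\beta$ for some $\theta\in[1-d^{-2},1]$. The vector $(W,\xi,\zeta)$ has dimension $n=O(d^2)$, and the density of $(W,\xi,\zeta)/\theta$ is at least $\theta^n$ times its own. Therefore
$$
\E\big[\one_{\mathsf X<u}\,\dt_0M_{\theta\beta}(A,H)\big]\ge\theta^{d+n}\,\E\big[\one_{\mathsf X<u/\theta}\,\dt_0M_\beta(A,H)\big].
$$
For large $d$, the factor $\theta^{d+n}$ is bounded below and $u/\theta>v'\sqrt d+2$. We average \eqref{e:KR} over the grid and restrict the integral to $T_d^\tau$. By \eqref{cheb} and the Brunn-Minkowski inequality,
$$
\E\,\crit^0_{u\downarrow}(T_d)\ge\exp\Big(d\min_{m\ge0}U(m)-o(d)\Big).
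$$
By Step 2, the minimum equals $\overline\Theta(V,v')$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[1.] Item a with $m=0$, together with \eqref{tanh}, is the bound \eqref{headline}. With item b, it shows that a family of compact sets satisfying \eqref{vol} and having a subexponential mean number of minima exists exactly when $V\le V_c^0=V_c^1-1$.
\item[2.] The interior points counted in \cite{AD} give the first term of \eqref{ball}, which corresponds to $s=0$ in \eqref{Lam}. Since $f_0'>0$, this value of $s$ is never optimal for $k=0$. By Markov's inequality, the rate $\Theta_0^\star(V,v)$ of \cite{AD} is therefore strictly smaller than $\overline\Theta(V,v)$. In the third regime of \cite{AD}, the lowest critical level satisfies $v_c^0<E_\star$. Item d shows that every compact shape then has, in mean, exponentially many minima below a level $v\sqrt d$ with $v<v_c^0$.
\item[3.] When $\lambda_4>3\lambda_2^2$, condition {\rm(ii)} holds for all large $V$. For the Mat\'ern field of \cite{AD}, with $\lambda_2=4/3$ and $\lambda_4=8$, it holds for $V\ge2$.
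\item[4.] For levels outside {\rm(i)} and {\rm(ii)}, and for $k\ge1$, Theorem \ref{main} compares only the Laplace transforms $Z_k$, not the counts below each level. We prove the comparison for all levels and indices only for convex polytopes. We make no claim for $k\ge1$ on nonconvex sets.
\end{itemize}
\end{remark}

\subsection{Example: the cube and other polytopes}\label{s:ex}

Let $\mathcal V_j$ denote the intrinsic volumes. Let $n_{j,k}(u)$ be the mean number, per unit volume, of critical points with index $k$ below $u$ of the restriction of $X$ to $\R^j$. For $j=0$ we put $n_{0,k}(u)=\mathbb P(\mathsf X<u)\one_{k=0}$. The equality below is the version with a prescribed index of the computation in \cite[Theorem 4]{AW}.

\begin{proposition}\label{poly}
Let $T\subset\R^d$ be a convex polytope of positive volume, and let $B$ be a ball of the same volume. For all $k$ and all $u\in\R\cup\{+\infty\}$,
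$$
\E\,\crit^k_{u\downarrow}(T)=\sum_{j=0}^d\mathcal V_j(T)\,n_{j,k}(u)\ge\sum_{j=0}^d\mathcal V_j(B)\,n_{j,k}(u)\ge\E\,\crit^k_{u\downarrow}(B).
$$
\end{proposition}

\begin{proof}
We have $n_{j,k}(u)=(d/2\pi)^{j/2}\,\E[\one_{\mathsf X<u}\dt_kH_j]$. On the sum of a $j$-dimensional face and its normal cone, $A$ is almost everywhere the projection on the direction of the face, and $M_\beta=H_j\oplus\beta$. In \eqref{e:KR}, the integral over the cone produces the external angle of the face. This gives the equality.

The first inequality follows from $\mathcal V_j(T)\ge\mathcal V_j(B)$, a consequence of the Alexandrov-Fenchel inequalities \cite[Chapter 7]{Sch}.

For the last one, take $A$ diagonal. The determinant of $M_\beta(A,H)$ is affine in each entry of $A$. The index can change only where this determinant vanishes, and it then changes parity. So $\dt_kM_\beta(A,H)$ is convex in each entry. For the ball, we may thus bound \eqref{e:KR} from above by replacing the $d-1$ eigenvalues $\rho/(\rho+\tau)$ by independent Bernoulli variables with this mean. For $j<d$, the coefficient of $n_{j,k}(u)$ becomes
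$$
d\kappa_d\binom{d-1}j\rho^j\Big(\frac{d\beta^2}{2\pi}\Big)^{\frac{d-j}2}\int_0^\infty\tau^{d-j-1}e^{-d\beta^2\tau^2/2}\,{\rm d}\tau=\binom dj\frac{\kappa_d\rho^j}{\kappa_{d-j}}=\mathcal V_j(B).
$$
The interior of the ball gives the term $j=d$.
\end{proof}

The theorem of \cite{AD} in dimension $j$ gives $n_{j,k}(+\infty)=\kappa_j^{-1}e^{-jV_c^1+o(j)}$ for fixed $k$. By Proposition \ref{poly} and Stirling's formula, every family of convex polytopes satisfying \eqref{vol} has
$$
\liminf_{d\to\infty}\frac1d\log\E\,\crit^k(T_d)\ge\lim_{d\to\infty}\frac1d\log\max_j\binom dj^{1/2}e^{j(w-1)}=\frac12\log\big(1+e^{2(w-1)}\big)>0 .
$$
For the cube $[0,L/\sqrt d]^d$ we have $L=\sqrt{2\pi e}\,e^V$ and $\mathcal V_j=\binom dj(L/\sqrt d)^j$. Hence
$$
\lim_{d\to\infty}\frac1d\log\E\,\crit^k\big([0,L/\sqrt d]^d\big)=\max_{0\le a\le1}\Big\{a(w-1)-\frac a2\log a-(1-a)\log(1-a)\Big\},
$$
which is positive for every $L>0$. The ball and the cube have the same interior complexity, but once the boundary is included only the ball keeps a critical size. At $V=V_c^1$, where the interior complexity vanishes, the rate is $1-\tanh1\simeq0.24$ for the ball and about $0.52$ for the cube.

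\end{document}
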